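# Generalization bounds per channel for deep convolutional networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove generalization bounds for deep convolutional networks that do not depend on the number of channels or pixels, and that contain no product of operator norms. Consider the usual Gaussian initialization of a tanh or ReLU network with $c$ channels and $L$ layers. We show that the networks that overfit by more than $\epsilon$ have probability at most $e^{-c\kappa}$, once the number of examples exceeds a fixed polynomial in $L$, the kernel size, the Lipschitz constant of the loss, $1/\epsilon$ and $e^{\sqrt{\kappa L}}$. In PAC-Bayesian terms, the log density ratio may be divided by the width. It follows that Langevin training in the feature-learning regime generalizes uniformly over widths and training times. For $\kappa\le L$, the exponential dependence on $\sqrt{\kappa L}$ cannot be avoided in general.

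## 1 Introduction

Long and Sedghi (2020) bounded the generalization gap of a convolutional network in terms of its number of parameters and its distance from initialization. Their bound is independent of the number of pixels and grows polynomially with the depth. It also grows with the number of channels, although the gap in their experiments hardly changes as channels are added. Norm-based bounds do not count parameters, but they multiply the operator norms of the layers (Bartlett et al., 2017; Ledent et al., 2021). At a standard initialization, this product is already exponential in the depth. One would like a bound with neither defect.

One way to say that training stays close to a random initialization is to compare the distribution of the trained weights with that of the initial weights. This is the PAC-Bayesian approach (McAllester, 1999; Dziugaite and Roy, 2017). It rests on the fact that, with $n$ examples, the networks that overfit by $\epsilon$ have initial probability at most about $e^{-n\epsilon^2}$. However, suppose that the output is scaled so that hidden features move during training (Yang and Hu, 2021). Then, with $c$ channels, the networks that have any constant margin already have probability $e^{-\Omega(c)}$. The classical argument says nothing once $c$ is much larger than $n$.

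We show that the probability of overfitting is also exponentially small in the width. For every $\kappa$ it is at most $e^{-c\kappa}$, at a sample size that does not depend on $c$. What a learner pays for is therefore its log density ratio *per channel*. The depth enters through a polynomial and through
$$
\Gamma(\kappa)=\bigl(1+\sqrt{\kappa/L}\bigr)^L\le e^{\sqrt{\kappa L}} .
$$
This factor tends to $1$ as $\kappa\to0$. It accounts for amplification that the learner adds, and the operator norms of the random layers do not contribute to it.

The proof compares a wide network with a narrow one. We show that, outside a set of probability $e^{-2c\kappa}$, the outputs of the wide network are approximately reproduced by a freshly initialized network with $m$ channels, with probability $e^{-O(m\kappa)}$. Only $e^{O(m\kappa)}$ separated output vectors can have this property, which gives a cover. The difficulty is that narrow and wide layers have features that are far apart: only their covariances are close, and only entry by entry. We handle this by Gaussian interpolation. Since a network treats different examples separately, the interpolation involves only first derivatives, and these stay small at a critical initialization.

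The rates that we obtain are $n^{-1/4}$ for bounded activations and $n^{-1/8}$ for the ReLU. We have not reached $n^{-1/2}$, and we have not optimized the degrees of the polynomials.

**Related previous work.** Size-independent bounds for deep networks of bounded Frobenius norm are known (Golowich et al., 2018; Magen and Shamir, 2023), but the Frobenius norm of an initialized layer grows with the width. Daniely and Granot (2019) treated smooth networks of constant depth near their initialization. Daniely and Granot (2024) and Lei and Xie (2026) treated one hidden layer. The bounds of Cao and Gu (2019) for deep networks concern the regime in which features barely move. Nagarajan and Kolter (2019) asked for a width-independent bound over a whole ball around the initial weights; that is a different statement from ours.

For one hidden layer in the mean-field limit, Chen et al. (2020) proved a bound in terms of relative entropy per neuron. This is the closest antecedent of our theorems. Harel et al. (2025) proved time-uniform bounds for Langevin dynamics, and our Corollary 2.2 uses their argument. The description of a Gaussian network as a Markov chain of covariances is standard (Novak et al., 2019). Its large deviations have been studied for a fixed sample as the width tends to infinity (Yang et al., 2023; Macci et al., 2024). Our interpolation is of the kind used by Slepian (1962) and Guerra and Toninelli (2002). Lemma 2.7 combines ideas of Hanin and Nica (2020) and Allen-Zhu et al. (2019).

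**Notation.** We write $\operatorname{avg}$ for a uniform average and $|\cdot|$ for the Euclidean norm. For a vector $a$, we let $\|a\|_r=(\operatorname{avg}_i|a_i|^r)^{1/r}$. For a random variable, $\|\cdot\|_{L^p}$ is the usual moment norm. The letter $C$ denotes a sufficiently large absolute constant, which may change between occurrences. For kernel size $k$, put $\Gamma=\Gamma(\kappa)$ and $D=2kL\Gamma$. Bernoulli's inequality gives $\kappa\le\Gamma^2$, and $\Gamma(a\kappa)\le\Gamma(\kappa)^{\sqrt a}$ for $a\ge1$.

## 2 Bounds for a basic setting

We begin with bounded activation functions.

### 2.1 The setting and the bounds

An input $x$ has a vector $x_p\in\mathbb R^{c_0}$ at each pixel $p$ of a $d\times d$ image. The network has $L$ convolutional layers with $c$ channels, followed by global average pooling and a linear output. The kernel size $k$ is odd, and $o$ ranges over the $k^2$ centered offsets. With parameters $\Theta=(K^{(1)},\dots,K^{(L)},v)$, the network computes
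$$
z^1_{j,p}=\frac1k\sum_o\langle K^{(1)}_{j,o},x_{p+o}\rangle,\qquad
z^{l+1}_{j,p}=\frac1{k\sqrt c}\sum_{o,j'}K^{(l+1)}_{j,o,j'}\,\sigma(z^l_{j',p+o}),
$$
$$
f_{\Theta,p}(x)=\frac1c\sum_jv_j\,\sigma(z^L_{j,p}),\qquad f_\Theta(x)=\operatorname{avg}_pf_{\Theta,p}(x).
$$
Terms with $p+o$ outside the image are zero. The case $d=k=1$ is a fully connected network.

Let $\Pi$ be the distribution under which all parameters are independent standard Gaussians. We assume throughout that $\sigma$ is Lipschitz and that
$$
\sigma'(t)^2+\sigma'(-t)^2\le2\quad\text{for almost every }t. \tag{1}
$$
This holds for $\tanh$, for which the hidden layers have the Xavier initialization. It also holds for $\sqrt2\max(t,0)$, for which they have the He initialization.

The loss $\ell(\hat y,y)$ takes values in $[0,1]$ and is $\lambda$-Lipschitz in $\hat y$, with $\lambda\ge1$. A sample $S$ consists of $n$ independent examples from a distribution $P$. Let $\mathcal L_S(\Theta)$ be the average loss on $S$, and put
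$$
\operatorname{gap}(\Theta)=\mathbb E_{(x,y)\sim P}\,\ell(f_\Theta(x),y)-\mathcal L_S(\Theta).
$$

**Theorem 2.1 (Basic bounds).** *Suppose that $|\sigma|\le1$. For $\kappa>0$ and $\delta\in(0,1)$, let*
$$
\epsilon=\frac{\lambda\,(2kL\,\Gamma(\kappa))^C}{n^{1/4}}+\sqrt{\frac{\log(1/\delta)}{2n}} .
$$
*For all $c$, $c_0$, $d$ and $P$, with probability at least $1-\delta$ over $S$,*
$$
\mathbb E_{\Theta\sim Q}\operatorname{gap}(\Theta)\le\epsilon\quad\text{for every distribution }Q\text{ with }dQ/d\Pi\le e^{c\kappa}, \tag{2}
$$
*and*
$$
\Pi\{\Theta:\operatorname{gap}(\Theta)>\epsilon\}\le e^{-c\kappa}. \tag{3}
$$

The distribution $Q$ may depend on $S$. By (3), a single draw from *any* posterior has probability at most $e^{-t}$ of having both a gap above $\epsilon$ and a log density ratio below $c\kappa-t$.

The parameter $\kappa$ plays the part of a squared distance from initialization. Moving the mean of the normalized weights $\Theta/\sqrt c$ by a distance $R$ gives a typical log density ratio of $cR^2/2$.

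For some training algorithms, the density condition holds automatically.

**Corollary 2.2.** *Let $(\Theta_t)$ be a Markov process with $\Theta_0\sim\Pi$ that leaves $\pi_S\propto e^{-c\kappa\mathcal L_S}\,\Pi$ invariant. With probability at least $1-\delta$ over $S$, for all $t$, we have $\mathbb E[\operatorname{gap}(\Theta_t)\mid S]\le\epsilon$.*

*Proof.* Let $Z=\mathbb E_\Pi e^{-c\kappa\mathcal L_S}$. Since $0\le\mathcal L_S\le1$, we have $\Pi\le Ze^{c\kappa}\pi_S\le e^{c\kappa}\Pi$. By invariance, the law of $\Theta_t$ is at most $Ze^{c\kappa}\pi_S$ at all times. Now apply (2). ∎

For smooth $\sigma$ and $\ell$, the standard example is noisy gradient flow with weight decay on all layers:
$$
d\Theta_t=-\bigl(\Theta_t+c\kappa\nabla\mathcal L_S(\Theta_t)\bigr)\,dt+\sqrt2\,dB_t .
$$

### 2.2 Tools

The three lemmas of this subsection are proved in the appendices.

**Definition 2.3.** A random variable $Y\ge0$ is *$m$-regular* if $\|Y\|_{L^p}\le(1+Cp/m)^{L+1}$ for all integers $p\ge1$.

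**Lemma 2.4.** *(a) Let $\xi_1,\dots,\xi_m$ be independent copies of $\xi$. Suppose that $\mathbb E\xi\le1$ and $0\le\xi\le2|G|^2$, where $G$ is a centered Gaussian vector with $\mathbb E|G|^2\le1$. Then $\|\operatorname{avg}_j\xi_j\|_{L^p}\le1+Cp/m$ for all $p\ge1$.*

*(b) Let $\kappa\ge1/L$, $m\ge8L$ and $a\ge1$, and let $Y$ be $m$-regular. Then $\Pr(Y>\Gamma^{Ca})\le e^{-am\kappa}$. Moreover, $\mathbb E^*Y^2\le\Gamma^{Ca}$ under any change of measure whose density is at most $e^{am\kappa}$.*

The next lemma says that a long average rarely lands where a short average is unlikely to land. It does not depend on the dimension.

**Lemma 2.5.** *Let $X_1,X_2,\dots$ be i.i.d. in a finite-dimensional $L^2$ or $L^4$ space, and let $\bar X_m$ be the average of the first $m$.*

*(a) If $\mathbb E\|X_1\|^2\le a^2$, then $\mathbb E\|\bar X_m-\mathbb EX_1\|\le3a/\sqrt m$.*

*(b) For any $a>0$ and $c\ge3m$, define $h(y)=-\frac1m\log\Pr(\|\bar X_m-y\|\le72a/\sqrt m)$. Let $\mathcal A$ be the event that $\operatorname{avg}_{j\le c}\|X_j\|^2\le a^2$. Then*
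$$
\mathbb E\bigl[1_{\mathcal A}\,e^{c\,h(\bar X_c)/4}\bigr]\le2^{c/m}.
$$

The last tool turns covers of most networks into a generalization bound.

**Lemma 2.6.** *Let $0<\alpha\le1/4$ and $A\ge\max(1,\kappa)$. Suppose that, for all inputs $x_1,\dots,x_n$ and all integers $m$ with $A\le m\le c/8$, there is a set $\mathcal N\subset\mathbb R^n$ with $\log|\mathcal N|\le Am$ and*
$$
\Pi\Bigl\{\min_{g\in\mathcal N}\|(f_\Theta(x_i))_i-g\|_2>Am^{-\alpha}\Bigr\}\le e^{-2c\kappa}.
$$
*Then (2) and (3) hold with probability at least $1-\delta$, with $\epsilon=C\lambda A^{3/2}n^{-\alpha}+\sqrt{\log(1/\delta)/(2n)}$.*

### 2.3 Proof of Theorem 2.1

Increasing $\kappa$ strengthens (2) and (3), and $\Gamma(1/L)\le e$. We may therefore assume that $\kappa\ge1/L$. Fix inputs $x_1,\dots,x_n$.

**The covariance chain.** Let $U$ be the set of pairs $u=(i,p)$ of an example and a pixel. Put $F_u=f_{\Theta,p}(x_i)$. We give each $u$ its own copy of its receptive field.

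For $l\le L$, let $B_l$ be the centered square of offsets with side $1+(L-l)(k-1)$, and let $B_{L+1}=B_L=\{0\}$. Then $|B_l|\le\rho:=(kL)^2$. Put $I_l=U\times B_l$. Channel $j$ of layer $l$ defines a vector in $\mathbb R^{I_l}$ whose entry $(u,q)$ is $z^l_{j,p+q}(x_i)$.

For $z\in\mathbb R^{I_l}$, let $a_{u,q}=\sigma(z_{u,q})$ if $p+q$ lies in the image, and $a_{u,q}=0$ otherwise. Define
$$
T_l(z)[(u,q),(u',q')]=\operatorname{avg}_o\,a_{u,q+o}\,a_{u',q'+o}\quad(l<L),\qquad T_L(z)=aa^\top,\qquad T_{L+1}(z)=z .
$$
Let $\Sigma_1$ be the covariance of a channel in the first layer, which depends only on the inputs. In *step $l$*, draw $z_1,\dots,z_c$ independently from $N(0,\Sigma_l)$ and set
$$
\Sigma_{l+1}=\operatorname{avg}_{j\le c}T_l(z_j).
$$
Under $\Pi$, the channels of layer $l\le L$ are independent $N(0,\Sigma_l)$ given the earlier layers. Given all the kernels, $F\sim N(0,\Sigma_{L+1}/c)$. So the vector produced by step $L+1$ has the law of $F$, and we identify the two.

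For a matrix $M$ on $I_l$, let
$$
\|M\|=\bigl(\mathbb E\,M[(u,q),(u',q')]^4\bigr)^{1/4}.
$$
Here $u,q,q'$ are independent and uniform. With probability $1/2$ we take $u'=u$, and otherwise $u'$ is independent and uniform. For the vector produced by step $L+1$, the symbol $\|\cdot\|$ means $\|\cdot\|_2$.

**The narrow network.** Fix a width $m\ge8L$, a number $\tau>0$ and a target $g\in\mathbb R^U$. Start from any covariance $\Sigma$ on $I_l$, and run steps $l,\dots,L+1$ with $m$ in place of $c$. Call the result $F'$, and define
$$
\Phi_l(\Sigma)=\frac1m\log\mathbb E\exp\bigl(-m\tau\|F'-g\|_2^2\bigr)\le0 .
$$
By the Markov property, for $l\le L$,
$$
e^{m\Phi_l(\Sigma)}=\mathbb E\exp\Bigl(m\Phi_{l+1}\bigl(\operatorname{avg}_{j\le m}T_l(z_j)\bigr)\Bigr). \tag{4}
$$

Let $Z$ have the rows $z_1,\dots,z_m$ drawn in step $l$, and let $Z_u\in\mathbb R^{m\times B_l}$ be its block for $u$. We can realize $F'_u$ as $\varphi_u(Z_u)$. Here $\varphi_u$ applies the remaining layers of a network of width $m$, whose Gaussian weights are independent of $Z$ and shared by all $u$. For $l=L+1$, the function $\varphi_u$ averages its $m$ arguments. Put
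$$
Y_u=m\,|\nabla\varphi_u(Z_u)|^2 .
$$

The next two lemmas use (1), but they do not need $\sigma$ to be bounded.

**Lemma 2.7.** *If $\sigma$ is continuously differentiable, then $Y_u/(80\rho)$ is $m$-regular.*

*Proof.* For $l=L+1$ we have $Y_u=1$, so let $l\le L$. Condition on $Z_u$ and fix a unit direction $w\in\mathbb R^{m\times B_l}$. Let $\dot z^r$ and $\dot a^r$ be the derivatives, in this direction, of the preactivations and activations of layer $r$. By (1), $|\dot a^l|^2\le2$.

Given the layers up to $r$, the pairs $(z^{r+1}_j,\dot z^{r+1}_j)$, for $j\le m$, are i.i.d. centered Gaussians. Each position is used by at most $k^2$ windows, so $\mathbb E|\dot z^{r+1}_j|^2\le|\dot a^r|^2/m$. The law of each pair is unchanged by a change of sign. Hence (1) gives
$$
\mathbb E|\dot a^{r+1}_j|^2\le\mathbb E|\dot z^{r+1}_j|^2,\qquad|\dot a^{r+1}_j|^2\le2|\dot z^{r+1}_j|^2 .
$$
We apply Lemma 2.4(a) at each layer to $\xi_j=m|\dot a^{r+1}_j|^2/|\dot a^r|^2$. Finally, $m\langle\nabla\varphi_u,w\rangle=\langle v,\dot a^L\rangle$ is conditionally $N(0,|\dot a^L|^2)$. Therefore
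$$
\bigl\|m^2\langle\nabla\varphi_u,w\rangle^2\bigr\|_{L^p}\le4p\,(1+Cp/m)^L .
$$

Split the coordinates into at most $1+m\rho/p$ groups of size at most $p$. The unit sphere of a group has a $1/2$-net with at most $5^p$ points. Passing to this net costs a factor of $4$ in the squared norm. Taking the maximum over the net costs a factor of $5$ in $L^p$. Summing over the groups gives
$$
\|Y_u\|_{L^p}\le80\,(\rho+p/m)\,(1+Cp/m)^L .
$$
The lemma follows. ∎

The following lemma is the main step. It shows that $\Phi_l$ is stable under changes of the covariance that are small entry by entry.

**Lemma 2.8.** *If $\Phi_l(\Sigma)\ge-\kappa$, $\|\Sigma-\Sigma'\|\le\eta$ and $\tau\eta\le D^{-C}$, then $\Phi_l(\Sigma')\ge\Phi_l(\Sigma)-1/(4L^2)$.*

*Proof.* We prove this for continuously differentiable $\sigma$, under the weaker hypothesis $\Phi_l(\Sigma)\ge-3\kappa/2$. The general case follows by convolving $\sigma$ with even mollifiers. This preserves (1), and $\Phi_l$ converges by bounded convergence.

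Let $\Delta_u$ and $\Delta'_u$ be the positive and negative parts of the symmetric block $\Sigma'_{uu}-\Sigma_{uu}$. Let $\Delta$ and $\Delta'$ be the corresponding block diagonal matrices. Then $\Sigma+\Delta$ and $\Sigma'+\Delta'$ have the same diagonal blocks. The nuclear norm of a block is at most the sum of the absolute values of its entries, so
$$
\operatorname{avg}_u\operatorname{tr}(\Delta_u+\Delta'_u)\le2\rho^2\eta. \tag{5}
$$
We follow a path with three legs,
$$
\Sigma\ \to\ \Sigma+\Delta\ \to\ \Sigma'+\Delta'\ \to\ \Sigma',
$$
and bound the derivative of $\Phi=\Phi_l$ at any point where $\Phi\ge-2\kappa$.

At such a point, put $e=F'-g$. Let $\mathbb E^*$ be expectation under the density proportional to $\exp(-m\tau\|e\|_2^2)$. This density is at most $\exp(2m\kappa-m\tau\|e\|_2^2)$. Thus $\Pr^*(\tau\|e\|_2^2>2\kappa+t)\le e^{-mt}$. Together with Lemmas 2.4(b) and 2.7, this gives
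$$
\bigl(\mathbb E^*\tau^2\|e\|_2^4\bigr)^{1/2}\le3\kappa,\qquad\mathbb E^*Y_u^2\le D^C. \tag{6}
$$

*The first and third legs.* For the first leg, use $Z+tN$ with $0\le t\le1$, where $N$ has independent $N(0,\Delta)$ rows. Write $|N_u|^2=m\operatorname{tr}(\Delta_u)X_u$. By Lemma 2.4(a), $X_u$ is $m$-regular, so $\mathbb E^*X_u^2\le D^C$. By Cauchy–Schwarz, (5) and (6),
$$
\Bigl|\frac{d\Phi}{dt}\Bigr|=2\tau\bigl|\mathbb E^*\operatorname{avg}_ue_u\langle\nabla\varphi_u,N_u\rangle\bigr|
\le2\tau\bigl(\mathbb E^*\|e\|_2^2\bigr)^{1/2}\bigl(\operatorname{avg}_u\operatorname{tr}(\Delta_u)\,\mathbb E^*X_uY_u\bigr)^{1/2}\le D^C\sqrt{\tau\eta}.
$$
The third leg is the same, run backwards.

*The second leg.* Let $Z^0$ and $Z^1$ be independent, with row covariances $\Sigma+\Delta$ and $\Sigma'+\Delta'$. For $0\le\theta\le\pi/2$, put $Z=Z^0\cos\theta+Z^1\sin\theta$ and $\dot Z=dZ/d\theta$. The covariance between a row of $\dot Z$ and the same row of $Z$ is $M\sin\theta\cos\theta$, where
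$$
M_{uu}=0,\qquad M_{uu'}=(\Sigma'-\Sigma)_{uu'}\quad(u\ne u').
$$
Let $G_u=\exp(-m\tau e_u^2/|U|)$. Given the weights, this is a function of $Z_u$ alone, and
$$
\frac d{d\theta}\,\mathbb E\prod_uG_u=\sum_u\mathbb E\Bigl[\langle\nabla G_u,\dot Z_u\rangle\prod_{u'\ne u}G_{u'}\Bigr].
$$
Since $M_{uu}=0$, the block $\dot Z_u$ is independent of $Z_u$. In the term for $u$, condition on $Z_u$ and the weights. This leaves $\dot Z_u$ centered, and does not change its covariance with the other blocks. Gaussian integration by parts then differentiates only the factors with $u'\ne u$. All the derivatives involved have polynomial growth, which justifies these operations.

We have $\nabla G_u=-(2m\tau/|U|)\,e_uG_u\nabla\varphi_u$. It follows that
$$
\Bigl|\frac{d\Phi}{d\theta}\Bigr|\le2\tau^2\,\mathbb E^*\operatorname{avg}_{u,u'}|e_ue_{u'}|\sqrt{Y_uY_{u'}}\;\|M_{uu'}\|_{\rm op}.
$$
Also $(\operatorname{avg}_{u,u'}\|M_{uu'}\|_{\rm op}^4)^{1/4}\le2\rho\eta$. Hölder's inequality with exponents $2,4,4$, followed by (6), gives
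$$
\Bigl|\frac{d\Phi}{d\theta}\Bigr|\le4\rho\,\eta\,\tau^2\,\mathbb E^*\Bigl[\|e\|_2^2\,\bigl(\operatorname{avg}_uY_u^2\bigr)^{1/2}\Bigr]\le D^C\tau\eta .
$$

The three parameter intervals have total length less than $4$. If the constant in the hypothesis is large enough, $\Phi$ changes by at most $1/(4L^2)\le\kappa/4$ for as long as it stays above $-2\kappa$. It starts at or above $-3\kappa/2$, so it never reaches $-2\kappa$. ∎

Next we show that a narrow step can reproduce the outcome of a wide step.

**Definition 2.9.** Let $z_1,\dots,z_c,z'_1,\dots,z'_m$ be independent draws from $N(0,\Sigma)$. Step $l$ from $\Sigma$ is *$(m,\kappa,\eta)$-imitable* if there is a function $H=H(z_1,\dots,z_c)\ge0$ with two properties. First, $\mathbb Ee^{cH/24}\le e^{Cc/m}$. Second, whenever $H\le\kappa$,
$$
\Pr\nolimits_{z'}\Bigl(\bigl\|\operatorname{avg}_{j\le m}T_l(z'_j)-\operatorname{avg}_{j\le c}T_l(z_j)\bigr\|\le\eta\Bigr)\ge e^{-mH-C\sqrt m}.
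$$

**Lemma 2.10.** *Let $c\ge8m$.*

*(a) If $|\sigma|\le1$ and $l\le L$, then step $l$ from any $\Sigma$ is $(m,\kappa,72/\sqrt m)$-imitable.*

*(b) If $\operatorname{avg}_u\Sigma[u,u]\le s^2$, then step $L+1$ from $\Sigma$ is $(m,\kappa,72s\sqrt{(4+\kappa)/m})$-imitable.*

*Proof.* For (a), apply Lemma 2.5(b) to $X_j=T_l(z_j)$ with $a=1$, and take $H=h(\bar X_c)$.

For (b), let $V=(\operatorname{avg}_j\|z_j\|_2^2/s^2-4)_+$. Since $\mathbb E\exp(\|z_j\|_2^2/(4s^2))\le\sqrt2$, we have $\mathbb Ee^{cV/4}\le2$. Apply Lemma 2.5(b) to $X_j=z_j$ with $a^2=s^2(4+\kappa)$, and take $H=V+1_{\mathcal A}h(\bar X_c)$. If $H\le\kappa$, then $\mathcal A$ holds. The moment bound follows from Cauchy–Schwarz. ∎

With $\alpha=1/4$, Lemma 2.10 implies the following statement for $D^C\le m\le c/8$. This is the only use that we make of the boundedness of $\sigma$.

> $(*)$ Outside an event of probability $(L+1)e^{-3c\kappa}$, for every $l\le L+1$, step $l$ from $\Sigma_l$ is $(m,100\kappa,\eta)$-imitable with $\eta=D^Cm^{-2\alpha}$.

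**Lemma 2.11.** *Let $\alpha\in\{1/4,1/8\}$ and $D^C\le m\le c/8$, and assume $(*)$. There is a set $\mathcal N\subset\mathbb R^U$ with $\log|\mathcal N|\le Cm\kappa$ such that*
$$
\Pr\Bigl(\min_{g\in\mathcal N}\|F-g\|_2>D^Cm^{-\alpha}\Bigr)\le e^{-2c\kappa}.
$$

*Proof.* Run the wide chain. Let $H_l$ be the function from Definition 2.9 for step $l$ from $\Sigma_l$, and let $H_l=0$ if that step is not imitable. Conditioning on one step at a time gives
$$
\mathbb E\exp\Bigl(\frac c{24}\sum_lH_l\Bigr)\le e^{Cc(L+1)/m}\le e^{c\kappa}.
$$
So, except with probability $(L+2)e^{-3c\kappa}\le e^{-2c\kappa}$, all steps are imitable and $\sum_lH_l\le96\kappa$.

Fix such an outcome, and take its output $F$ as the target $g$. Put $\tau=D^{-C}/\eta$, with $C$ large enough that Lemma 2.8 applies with $100\kappa$ in place of $\kappa$. Our lower bound on $m$ ensures that $\eta\le1$ and $C/\sqrt m\le1/L^2$. We claim that
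$$
\Phi_l(\Sigma_l)\ge-\sum_{r=l}^{L+1}\Bigl(H_r+\frac2{L^2}\Bigr)\ge-100\kappa. \tag{7}
$$
The second inequality holds because $2(L+1)/L^2\le4\kappa$. We prove the first by downward induction on $l$.

For $l=L+1$, imitability gives $\Phi_{L+1}(\Sigma_{L+1})\ge-H_{L+1}-C/\sqrt m-\tau\eta^2$, which suffices. For $l\le L$, restrict the expectation in (4) to the event in Definition 2.9. On this event the narrow covariance is within $\eta$ of $\Sigma_{l+1}$. Lemma 2.8 and the induction hypothesis give
$$
\Phi_l(\Sigma_l)\ge-H_l-\frac C{\sqrt m}+\Phi_{l+1}(\Sigma_{l+1})-\frac1{4L^2}.
$$
This proves (7).

Now let $F'$ be the output of the narrow chain started from $\Sigma_1$. Its law does not depend on the wide chain. Put $r_0=\sqrt{200\kappa/\tau}\le D^Cm^{-\alpha}$. The case $l=1$ of (7) shows that $g=F$ satisfies
$$
\Pr\nolimits_{F'}(\|F'-g\|_2\le r_0)\ge e^{-100m\kappa}-e^{-200m\kappa}\ge\tfrac12e^{-100m\kappa}. \tag{8}
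$$
Among all vectors $g$ that satisfy (8), take a maximal set $\mathcal N$ whose pairwise distances exceed $2r_0$. The balls of radius $r_0$ around its members are disjoint, so $|\mathcal N|\le2e^{100m\kappa}$. By maximality, every vector satisfying (8) is within $2r_0$ of $\mathcal N$. ∎

*Proof (of Theorem 2.1).* Averaging over pixels maps $F$ to $(f_\Theta(x_i))_i$, and it does not increase distances in $\|\cdot\|_2$. Hence Lemma 2.11 verifies the hypothesis of Lemma 2.6 with $\alpha=1/4$ and $A=D^C$. ∎

### 2.4 Comparisons

Take $\kappa=1/L$, so that $\Gamma\le e$. Apart from the confidence term, Theorem 2.1 gives $\lambda(2kL)^Cn^{-1/4}$ at every width. The bound of Long and Sedghi (2020) contains $\sqrt{W/n}$, where the number of parameters $W$ is about $Lk^2c^2$. The PAC-Bayes bound gives order $\sqrt{c\kappa/n}$, as does the bound of Harel et al. (2025) for the process in Corollary 2.2.

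No choice of posterior removes this growth from the PAC-Bayes bound with prior $\Pi$. Given the kernels, $f_\Theta(x)$ is a centered Gaussian with variance at most $1/c$. Thus $\mathbb E_\Pi e^{cf_\Theta(x)^2/4}\le\sqrt2$, and every $Q$ satisfies
$$
\mathrm{KL}(Q\,\|\,\Pi)\ge\frac c4\,\mathbb E_Qf_\Theta(x)^2-\log\sqrt2 .
$$
A constant margin on even one input therefore costs $\Omega(c)$.

## 3 A bound for the ReLU

We now treat unbounded, positively homogeneous activations.

### 3.1 The setting

The network and the loss are those of Section 2.1. We keep (1), and replace boundedness by the assumption that $\sigma(at)=a\sigma(t)$ for $a\ge0$. This covers the ReLU and the leaky ReLU with the He scaling, and also the identity. We assume that every pixel of every input satisfies $|x_p|\le1$.

**Theorem 3.1 (ReLU bounds).** *In this setting, the conclusions of Theorem 2.1 and Corollary 2.2 hold with*
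$$
\epsilon=\frac{\lambda\,(2kL\,\Gamma(\kappa))^C}{n^{1/8}}+\sqrt{\frac{\log(1/\delta)}{2n}} .
$$

### 3.2 Proof of Theorem 3.1

We again assume that $\kappa\ge1/L$, and we establish $(*)$ with $\alpha=1/8$. We first control the size of the covariances.

**Lemma 3.2.** *Let $c\ge8L$ and $s=\Gamma^C$. For each $l\le L+1$, except with probability $e^{-3c\kappa}$,*
$$
\operatorname{avg}_{\iota\in I_l}\Sigma_l[\iota,\iota]^4\le s^8. \tag{9}
$$

*Proof.* The diagonal entries of $\Sigma_1$ are at most $1$. Homogeneity and (1) give $\sigma(t)^2+\sigma(-t)^2\le2t^2$.

Condition on $\Sigma_l$. Divide a diagonal entry of $\Sigma_{l+1}$ by the average of the diagonal entries of $\Sigma_l$ in its window. The quotient is an average of $c$ variables that satisfy the hypotheses of Lemma 2.4(a). By induction, every diagonal entry has $L^p$ norm at most $(1+Cp/c)^L$. By Minkowski's inequality, $(\operatorname{avg}_\iota\Sigma_l[\iota,\iota]^4)^{1/4}$ is $c$-regular. Now apply Lemma 2.4(b). ∎

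There is a new obstacle to imitation. On an event of probability $e^{-c\kappa}$, a few channels can carry a constant share of the covariance, and a subsample would miss them. We reproduce these channels separately, using homogeneity to spread their contribution over about $\sqrt m$ narrow channels.

**Lemma 3.3.** *Let $l\le L$ and $C(1+\kappa)^2\le m\le c/8$. If $\Sigma$ satisfies (9), then step $l$ from $\Sigma$ is $(m,\kappa,\eta)$-imitable with $\eta=Cks^2(1+\kappa)^2m^{-1/4}$.*

*Proof.* Write $T=T_l$, $b=ks^2$ and $M=m^{1/4}$. The distribution that defines $\|\cdot\|$ has uniform marginals, so $\|yy'^\top\|\le\|y\|_8\|y'\|_8$ for all vectors $y,y'$. Also, $\sigma$ is $\sqrt2$-Lipschitz and $|B_l|\le k^2|B_{l+1}|$. Hence, for $t\ge0$,
$$
T(tz)=t^2T(z),\qquad\|T(z)-T(z')\|\le2k\,\|z-z'\|_8\,(\|z\|_8+\|z'\|_8). \tag{10}
$$

By (9), $\|\Sigma^{1/2}w\|_8\le s|w|$ for every $w$. For $z\sim N(0,\Sigma)$ we have $\mathbb E\|z\|_8^8\le105s^8$, so $\Pr(\|z\|_8\le2s)\ge1/2$. Define
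$$
r(z)=\min\{|w|:\|z-\Sigma^{1/2}w\|_8\le2s\}.
$$
We use two standard facts about a symmetric set of standard Gaussian measure at least $1/2$ (see Ledoux and Talagrand, 1991). The complement of its $t$-neighborhood has measure at most $e^{-t^2/2}$, and its translate by $w$ has measure at least $\frac12e^{-|w|^2/2}$. These give
$$
\Pr(r(z)>t)\le e^{-t^2/2},\qquad\Pr(\|z-\Sigma^{1/2}w\|_8\le2s)\ge\tfrac12e^{-|w|^2/2}. \tag{11}
$$
Let $r_j=r(z_j)$, attained at $w_j$. By (10), $\|T(z_j)\|\le2b(r_j+2)^2$. Call channel $j$ *small* if $r_j\le M$, and *large* otherwise.

*The definition of $H$.* Put
$$
R=\frac1c\sum_{j\text{ large}}r_j^2,\qquad V=\bigl(\operatorname{avg}_jr_j^2-4\bigr)_+ .
$$
By (11), $\mathbb Ee^{cR/4}\le(1+2e^{-M^2/4})^c\le e^{Cc/m}$ and $\mathbb Ee^{cV/4}\le2$.

Let $m_2=\lceil\sqrt m\rceil$ and $m_1=m-m_2$. Let $c'$ be the number of small channels, and let $\bar X$ be the average of $T$ over them. Given which channels are small, these channels are i.i.d. from $N(0,\Sigma)$ conditioned on being small. Apply Lemma 2.5(b) to this conditional law, with $c'$ and $m_1$ in place of $c$ and $m$, and with $a^2=Cb^2M^2(1+\kappa)$.

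Set $H'=h(\bar X)$ if $c'\ge c/2$ and $\mathcal A$ holds, and $H'=0$ otherwise. Then $\mathbb Ee^{cH'/8}\le e^{Cc/m}$. By Hölder's inequality, $H=H'+R+V$ satisfies $\mathbb Ee^{cH/24}\le e^{Cc/m}$.

For the rest of the proof, suppose that $H\le\kappa$.

*The small channels.* There are at most $c\kappa/M^2\le c/2$ large channels, and $\operatorname{avg}_jr_j^2\le4+\kappa$. It follows that $\mathcal A$ holds and that $\|\bar X\|\le Cb(1+\kappa)$.

By (11), the first $m_1$ narrow channels are all small with probability at least $e^{-C}$. Given this, with probability $e^{-m_1H'}$, the average of $T$ over them is within $72a/\sqrt{m_1}$ of $\bar X$. Since $|m_1/m-c'/c|\le C(1+\kappa)/\sqrt m$, we then have
$$
\Bigl\|\frac1m\sum_{j\le m_1}T(z'_j)-\frac1c\sum_{j\text{ small}}T(z_j)\Bigr\|\le\frac{Cb(1+\kappa)^2}M. \tag{12}
$$

*The large channels.* By (10), replacing a large $z_j$ by $\Sigma^{1/2}w_j$ changes $T(z_j)$ by at most $Cbr_j\le Cbr_j^2/M$. So $\frac1c\sum_{j\text{ large}}T(z_j)$ is within $Cb\kappa/M$ of $R$ times a convex combination of matrices $T(\Sigma^{1/2}\hat w)$ with $|\hat w|=1$. Each of these matrices has norm at most $2b$.

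We now use Maurey's sampling argument. By Lemma 2.5(a), there are unit vectors $\hat w_1,\dots,\hat w_{m_2}$ such that $\operatorname{avg}_iT(\Sigma^{1/2}\hat w_i)$ is within $6b/M$ of this convex combination. If $R=0$, any unit vectors will do.

Put $t=\sqrt{mR/m_2}\le M\sqrt\kappa$. By (11), with probability at least $2^{-m_2}e^{-mR/2}$, we have $\|z'_{m_1+i}-t\Sigma^{1/2}\hat w_i\|_8\le2s$ for all $i\le m_2$. On this event, (10) shows that $\frac1m\sum_{j>m_1}T(z'_j)$ is within $Cb(t+1)m_2/m$ of $R\operatorname{avg}_iT(\Sigma^{1/2}\hat w_i)$. Therefore
$$
\Bigl\|\frac1m\sum_{j>m_1}T(z'_j)-\frac1c\sum_{j\text{ large}}T(z_j)\Bigr\|\le\frac{Cb(1+\kappa)}M. \tag{13}
$$

The events that give (12) and (13) involve disjoint sets of narrow channels. They hold together with probability at least $e^{-mH-C\sqrt m}$, as required. ∎

*Proof (of Theorem 3.1).* Apply Lemma 3.2 to each $l$. On the resulting event, apply Lemmas 3.3 and 2.10(b) with $100\kappa$ in place of $\kappa$. This proves $(*)$ with $\alpha=1/8$. Lemmas 2.11 and 2.6 now give the bounds, and the proof of Corollary 2.2 is unchanged. ∎

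### 3.3 More comparisons

Consider a wide ReLU network with $k=1$. At the He initialization, each layer after the first has operator norm close to $2\sqrt2$. Bounds that multiply operator norms therefore contain a factor of about $(2\sqrt2)^{L-1}$, however little the weights move. Theorem 3.1 is polynomial in $L$ whenever $\kappa=O(\log^2(L)/L)$.

For larger $\kappa$, the learner can build in amplification of order $\Gamma(\kappa)$. The next result shows that a power of $\Gamma(\kappa)$ is necessary in Theorem 3.1. It uses the identity activation.

**Proposition 3.4.** *Let $\sigma(t)=t$, $d=k=1$ and $\ell(\hat y,y)=\min(1,(1-y\hat y)_+)$. If $n<\kappa\,\Gamma(\kappa)$, there is a distribution $P$ such that, for all large enough $c$, with probability at least $1/2$ over $S$,*
$$
\Pi\{\Theta:\operatorname{gap}(\Theta)\ge1/2\}>e^{-c\kappa}.
$$

*Proof.* Let $x$ be uniform on the standard basis of $\mathbb R^{n^2}$, and let $y$ be an independent uniform sign. Every predictor has expected loss at least $1/2$. With probability at least $1/2$, the training inputs are distinct.

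By rotation invariance, $f_\Theta$ has the law of $x\mapsto A\langle G,x\rangle/\sqrt c$. Here $G$ is a standard Gaussian vector, and $A^2$ is a product of $L$ copies of $\chi_c^2/c$, all independent.

Let $\gamma=\sqrt{\kappa/(2L)}$ and $A_0=(1+\gamma)^L$. Then $A_0^2=\Gamma(\kappa/2)^2\ge\Gamma(\kappa)$. By Cramér's theorem, $\Pr(\chi_c^2/c\ge(1+\gamma)^2)\ge e^{-c\gamma^2-o(c)}$. Hence $A\ge A_0$ with probability at least $e^{-c\kappa/2-o(c)}$.

Independently, $y_i\langle G,x_i\rangle\ge\sqrt c/A_0$ for all $i$ with probability $e^{-cn/(2A_0^2)-o(c)}$. When both events occur, the training loss is zero. Since $n/(2A_0^2)<\kappa/2$, the claim follows. ∎

## A Proof of Lemma 2.4

(a) By convexity, $\mathbb Ee^{\xi/8}\le\mathbb Ee^{|G|^2/4}\le\sqrt2$. Since $\mathbb E\xi\le1$, Taylor's theorem gives $\mathbb Ee^{t(\xi-1)}\le e^{Ct^2}$ for $0\le t\le1/16$. Let $X=\operatorname{avg}_j\xi_j$.

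If $p\le m/16$, the inequality $x^p\le e^{p(x-1)}$ gives $\|X\|_{L^p}\le e^{Cp/m}\le1+Cp/m$. If $p>m/16$, the inequality $x^p\le(16p/m)^pe^{mx/16}$ gives $\|X\|_{L^p}\le Cp/m$.

(b) Let $\gamma=\sqrt{\kappa/L}\ge1/L$ and $p=\lceil m\max(\gamma,\gamma^2)\rceil\ge8$. Then $1+Cp/m\le(1+\gamma)^{4C}$, so $\|Y\|_{L^p}\le\Gamma^C$. Also,
$$
e^{m\kappa/p}\le e^{L\min(\gamma,1)}\le\Gamma^2 .
$$
The first claim follows from Markov's inequality for $Y^p$. The second follows from
$$
(\mathbb E^*Y^2)^{1/2}\le(\mathbb E^*Y^p)^{1/p}\le e^{am\kappa/p}\,\|Y\|_{L^p}. \qquad∎
$$

## B Proof of Lemma 2.5

(a) In $L^2$ or $L^4$, independent random signs $\varepsilon_j$ satisfy $\mathbb E\|\sum_j\varepsilon_jx_j\|\le3^{1/4}(\sum_j\|x_j\|^2)^{1/2}$. Symmetrization costs a further factor of $2$.

(b) Put $N=\lfloor c/m\rfloor\ge3$ and $\theta=24a/\sqrt m$. Let $Y_1,\dots,Y_N$ be the averages of $N$ disjoint blocks of $m$ of the variables $X_1,\dots,X_c$.

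Condition on the multiset $\{X_1,\dots,X_c\}$, and suppose that $\mathcal A$ holds. Each $Y_i$ is then the mean of a sample drawn without replacement. The expectation of a convex function of this mean is at most its value for sampling with replacement (Hoeffding, 1963, Theorem 4; see Gross and Nesme, 2010, for vectors). So part (a) gives $\Pr(\|Y_i-\bar X_c\|>\theta)\le1/8$.

Put $\nu=(N-1)/2$. With conditional probability at least $1-1/8-1/4\ge1/2$, the vector $Y_1$ and at least $\nu$ of the others lie within $\theta$ of $\bar X_c$.

Let $\mathcal B$ be the ball of radius $2\theta$ around $Y_1$, and let $q(Y_1)$ be its probability under the law of $\bar X_m$. On the event just described, $\mathcal B$ contains at least $\nu$ of $Y_2,\dots,Y_N$. It is also contained in the ball of radius $3\theta$ around $\bar X_c$, so $q(Y_1)\le e^{-mh(\bar X_c)}$. Therefore
$$
\mathbb E\bigl[1_{\mathcal A}\,e^{\nu m\,h(\bar X_c)}\bigr]\le2\,\mathbb E\bigl[q(Y_1)^{-\nu}\,1\{\text{at least }\nu\text{ of }Y_2,\dots,Y_N\text{ lie in }\mathcal B\}\bigr].
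$$
Unconditionally, the blocks are independent. Given $Y_1$, the last event thus has probability at most $2^{N-1}q(Y_1)^\nu$, and the right side is at most $2^N$. Finally, $\nu m\ge(N+1)m/4\ge c/4$. ∎

## C Proof of Lemma 2.6

Let $\mathcal Q$ be the set of distributions with $dQ/d\Pi\le e^{c\kappa}$. The functions $(x,y)\mapsto\mathbb E_Q\,\ell(f_\Theta(x),y)$, for $Q\in\mathcal Q$, take values in $[0,1]$. With probability at least $1-\delta$, the largest gap in this class is at most twice its expected Rademacher complexity plus $\sqrt{\log(1/\delta)/(2n)}$ (Mohri et al., 2018, Theorem 3.3).

If (3) failed, then $\Pi$ conditioned on $\{\operatorname{gap}>\epsilon\}$ would belong to $\mathcal Q$ and violate (2). So it suffices to bound the Rademacher complexity by $C\lambda A^{3/2}n^{-\alpha}$ for every sample.

Fix a sample. For a map $r$ from parameters to $\mathbb R^n$, define
$$
\mathcal R(r)=\mathbb E_\varepsilon\sup_{Q\in\mathcal Q}\mathbb E_Q\operatorname{avg}_i\varepsilon_i\,r_i(\Theta).
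$$
If $\|r(\Theta)\|_2\le b$ for all $\Theta$, then
$$
\mathcal R(r)\le b\,\min\bigl(1,\sqrt{2c\kappa/n}\bigr). \tag{14}
$$
The first bound is Cauchy–Schwarz. For the second, let $X=\operatorname{avg}_i\varepsilon_ir_i(\Theta)$. Combine $t\,\mathbb E_QX\le c\kappa+\log\mathbb E_\Pi e^{tX}$ with $\mathbb E_\varepsilon e^{tX}\le e^{t^2b^2/(2n)}$, and optimize over $t>0$.

Let $g(\Theta)\in[0,1]^n$ be the vector of losses. We must bound $\mathcal R(g)$. If $c\kappa\le\sqrt n$, then (14) suffices, so assume that $c\kappa>\sqrt n$.

Put $m_j=\lceil(A\lambda2^j)^{1/\alpha}\rceil$. Let $J$ be the largest $j\ge1$ with $m_j\le\min(c/8,n)$, or $J=0$ if there is no such $j$. For $1\le j\le J$, the hypothesis and the Lipschitz condition provide a set $\mathcal N_j$ of at most $e^{Am_j}$ vectors. Except with $\Pi$-probability $e^{-2c\kappa}$, the nearest point $\pi_j(\Theta)$ of this set is within $2^{-j}$ of $g(\Theta)$. Put $\pi_0=0$.

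Let $\mathcal G$ be the event that all $J$ approximations hold. For each $Q\in\mathcal Q$,
$$
Q(\mathcal G^c)\le Je^{-c\kappa}\le(\log_2n)\,e^{-\sqrt n}\le Cn^{-\alpha}.
$$

On $\mathcal G$, write $g=\sum_{j\le J}(\pi_j-\pi_{j-1})+(g-\pi_J)$. The $j$th difference takes at most $e^{2Am_j}$ values, each of norm at most $3\cdot2^{-j}$. By Massart's finite class lemma, it contributes at most $C2^{-j}\sqrt{Am_j/n}$ to $\mathcal R(g)$. These bounds increase geometrically in $j$. Moreover, whenever $m_j\le n$,
$$
2^{-j}\sqrt{Am_j/n}\le2^{-j}\sqrt A\,(m_j/n)^\alpha\le2\lambda A^{3/2}n^{-\alpha}. \tag{15}
$$
So the differences contribute at most $C\lambda A^{3/2}n^{-\alpha}$ in total.

It remains to bound $\mathcal R(1_{\mathcal G}(g-\pi_J))$, for which we use (14) with $b=2^{-J}$. If $m_{J+1}>n$, then $2^{-J}\le4A\lambda n^{-\alpha}$, and the first bound in (14) suffices. Otherwise $c<8m_{J+1}$, and the second bound in (14) suffices, by $\kappa\le A$ and (15) with $j=J+1$. ∎
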